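# The Price of Not Randomizing: Tight Risk Bounds for Active Bayesian Causal Inference with Cohn Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

ABC3 (Cha and Lee 2024) repeatedly picks the subject and the treatment that most reduce the integrated posterior variance. With one arm and bounded signal-to-noise ratio, this greedy rule is known to be within a constant factor of optimal. We show that the guarantee fails with two arms, because one arm can absorb an entire subgroup, and that a biased coin restores it. Suppose the proposed treatment is overruled with probability $p$. With budget $T$ and signal-to-noise ratio at most $\kappa$, the worst-case ratio to the optimal Bayes risk is $\Theta(\kappa\min\{\sqrt T,1/p\})$. For $N$ subjects and fixed $\kappa$, the worst-case ratio to uniformly random sampling and assignment is $\Theta(1+\frac TN\min\{N^{1/3},1/p\})$. In particular, ABC3 can lose a factor of order $N^{1/3}$ to coin flipping, and no more. This loss already occurs with its default RBF kernel on four points in the plane.

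## 1 Introduction

An experimenter with a limited budget must decide whom to enroll and which treatment to give. ABC3 makes both decisions greedily. It models each potential outcome by a Gaussian process and takes the action that most reduces the expected error of the conditional average treatment effect (CATE). Cha and Lee (2024) prove that each such step is optimal, and report that the policy beats random sampling on benchmark data.

We ask whether the *completed experiment* is good. In particular, can ABC3 be much worse than the coin flips it replaces?

Two known facts suggest that it cannot. A Bayesian experimenter has no need to randomize (Kasy 2016), and greedy variance reduction is nearly optimal for a single regression (Mussmann 2026). However, the first fact concerns an experimenter who plans ahead. The second ignores the defining constraint of causal inference: a subject given to one arm is lost to the other.

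We determine the cost of this constraint up to constant factors. Our contributions are as follows.

- The worst-case ratio of ABC3 to the optimal design is of order $\sqrt T$. Overruling its choice of arm with probability $p$ changes this to $\min\{\sqrt T,1/p\}$. The dependence on the signal-to-noise ratio is also tight.
- We find the worst-case ratio to random sampling for every budget, pool size and $p$. ABC3 is safe up to budgets of order $N^{2/3}$, and not beyond.
- In the default setting of ABC3, we give a pool on which its error is of order at least $N^{-2/3}$ even after everyone is enrolled. Coin flipping achieves $O(1/N)$ there.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the policy and the two tight bounds, and Section 5 describes the RBF pool. Sections 6 and 7 discuss limitations and conclude. Proofs are in Appendix A.

## 2 Related Works

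Minimizing integrated predictive variance is the criterion of Cohn, Ghahramani and Jordan (1996). Bian et al. (2017) and Chamon and Ribeiro (2017) bounded the variance *removed* by the greedy rule, and Thiery and Ward (2022) studied that objective under matroid constraints. These bounds give no ratio for the variance that *remains*.

The closest work is Mussmann (2026). For one regression with a cardinality constraint, he proved that the greedy risk is at most $\kappa+1.582$ times the optimum. His proof shows that the reciprocal risk has submodularity ratio at least $\gamma=1/(1+\kappa)$. Our Lemma A.1 uses a related Cauchy–Schwarz step, with an extra term for subjects who are no longer available.

Two-arm designs form a matroid of rank $T$, so Mussmann's lemma can be combined with general results. The greedy guarantee $0.4\gamma^2/(\sqrt{\gamma T}+1)$ of Gatmiry and Gomez-Rodriguez (2018) gives a ratio $O(\kappa^{3/2}\sqrt T+\kappa^2)$ for ABC3. It leaves open whether the ratio grows with $T$ at all. We improve the bound to $O(\kappa\sqrt T)$ and match it from below. The randomized greedy algorithm of Chen, Feldman and Karbasi (2018) has a guarantee independent of $T$. Here it would bound the expected reciprocal risk, which does not control the expected risk.

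Biased coins are due to Efron (1971), and Atkinson (1982) combined them with optimal design criteria. There, randomness is usually viewed as protection against bias that costs some precision. In our setting it improves worst-case precision by an unbounded factor. Other policies for choosing subjects are studied by Addanki et al. (2022), Song, Mak and Wu (2023) and Gao et al. (2026).

## 3 Problem Formulation

The pool has covariates $x_1,\dots,x_N$, with empirical distribution $\mathbb P$. The outcome surfaces $Y^0,Y^1$ are independent centered Gaussian processes with kernel $k$, which is not identically zero on the pool. Enrolling subject $i$ in arm $a$ reveals $Y^a(x_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Each subject is enrolled at most once, and the budget is $T\le N$.

**Assumption 3.1.** (Bounded signal-to-noise ratio) For a given $\kappa\ge1$, we have $k(x_i,x_i)\le\kappa\sigma^2$ for all $i$.

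The default setting of Cha and Lee is the RBF kernel with length scale 1 and $\sigma^2=1$. It has $\kappa=1$.

Choose vectors $\phi_i$ with $\phi_i^\top\phi_j=k(x_i,x_j)/\sigma^2$. For $I\subseteq[N]$, put

$$C=\sum_{i=1}^N\phi_i\phi_i^\top,\qquad A_I=\mathbf I+\sum_{i\in I}\phi_i\phi_i^\top,\qquad F(I)=\operatorname{tr}(CA_I^{-1}).$$

An arm that has observed $I$ has posterior variance $\sigma^2\phi_i^\top A_I^{-1}\phi_i$ at $x_i$.

**Definition 3.2.** The *risk* of disjoint groups $I^0,I^1$ is $R=F(I^0)+F(I^1)$.

The posterior mean estimator satisfies

$$\mathbb E\,\epsilon_{PEHE}=\mathbb E\int\big(\widehat{CATE}(x)-CATE(x)\big)^2\,d\mathbb P(x)=\frac{\sigma^2}{N}R.$$

So ratios of risks are ratios of Bayes PEHE (precision in estimation of heterogeneous effect). By the Sherman–Morrison formula, the *gain* from adding $i$ to an arm holding $I$ is

$$g_I(i)=F(I)-F(I\cup\{i\})=\frac{\phi_i^\top A_I^{-1}CA_I^{-1}\phi_i}{1+\phi_i^\top A_I^{-1}\phi_i}.\tag{1}$$

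We use two benchmarks.

**Definition 3.3.** $\mathrm{OPT}_T$ is the least risk of disjoint groups of total size $T$. $\mathrm{Naive}_T$ is the expected risk when $T$ subjects are drawn uniformly without replacement and assigned by independent fair coins.

Posterior variances do not depend on the outcomes. Hence no policy has expected risk below $\mathrm{OPT}_T$, even if it adapts to outcomes.

## 4 Proposed Method

### 4.1 ABC3 with a Biased Coin

We keep the subject chosen by ABC3 and occasionally overrule its choice of arm.

> **Algorithm 1: ABC3($p$)**
>
> **Input:** pool, kernel, noise level, budget $T$, and $p\in[0,1/2]$.
>
> Set $I_0^0=I_0^1=\emptyset$. For $t=0,\dots,T-1$:
>
> 1. Find an unenrolled subject $i_t$ and an arm $\hat a_t$ maximizing $g_{I_t^a}(i)$.
> 2. Set $a_t=\hat a_t$ with probability $1-p$, and $a_t=1-\hat a_t$ otherwise.
> 3. Add $i_t$ to arm $a_t$ to obtain $I_{t+1}^0,I_{t+1}^1$.

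ABC3 is the case $p=0$, for which we read $1/p=\infty$. For $p>0$, each arm has probability at least $p$ given the history and the chosen subject. This is a quantitative form of the positivity assumption.

Write $R_t$ for the risk after $t$ steps. All our bounds hold however ties are broken.

### 4.2 Theoretical Analysis

#### Comparison with the Optimal Design

**Theorem 4.1.** *Under Assumption 3.1, ABC3($p$) satisfies*

$$\mathbb E R_T\le18(1+\kappa)\min\{\sqrt T,1/p\}\,\mathrm{OPT}_T.$$

*Conversely, there is an absolute constant $c>0$ such that, for all $T\ge16$, $\kappa\ge1$ and $p\in[0,1/2]$, some pool with the linear kernel on $\mathbb R^3$ satisfies Assumption 3.1 and*

$$\mathbb E R_T\ge c\,\kappa\min\{\sqrt T,1/p\}\,\mathrm{OPT}_T.$$

The proof is in Appendix A.1. Any fixed $p>0$ recovers the order of the one-arm guarantee, and the ratio is unbounded if $p\to0$ as $T\to\infty$.

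Positivity enters through inverse propensity weighting. After weighting, the subjects an arm received can stand in for those it lost, at a variance cost of order $1/p$. The weights appear only in the proof, and the estimator remains the posterior mean.

#### Comparison with the Naive Policy

The optimal design is hard to compute, so the practical alternative is often random sampling. Against this benchmark the exponent is different.

**Theorem 4.2.** *Fix $\kappa\ge1$. For all $1\le T\le N$ and $p\in[0,1/2]$,*

$$\sup\frac{\mathbb E R_T}{\mathrm{Naive}_T}=\Theta\Big(1+\frac TN\min\{N^{1/3},1/p\}\Big).$$

*The supremum is over kernels, noise levels and pools of size $N$ satisfying Assumption 3.1. The implied constants depend only on $\kappa$.*

The proof is in Appendix A.2. Thus the policy is within a constant factor of Naive on every pool exactly when $T=O(N^{2/3})$ or $p=\Omega(T/N)$.

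## 5 A Pool on Which ABC3 Starves an Arm

Take $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^2$ and $\sigma^2=1$. For even $N$, place

- $N/2-m$ *common* subjects at each of $(\epsilon,0)$ and $(-\epsilon,0)$;
- $m$ *rare* subjects at each of $(\delta,2)$ and $(-\delta,2)$.

Here $\delta=\sqrt{\lambda/m}$ and $\epsilon=\lambda\delta$.

**Theorem 5.1.** *There are absolute constants $\lambda,c_1>0$ such that the following holds whenever $m\ge1$ and $N\ge4m^3/\lambda^5$. Within its first $c_1m$ steps, ABC3 puts all $2m$ rare subjects in the same arm. Moreover, for every $1\le T\le N$,*

$$R_T\ge m\qquad\text{and}\qquad\mathrm{Naive}_T\le16N/T.$$

The proof is in Appendix A.3. With $m$ of order $N^{1/3}$, the Bayes PEHE of ABC3 is $\Omega(N^{-2/3})$ at every budget. That of Naive is at most $16/T$.

The cause is increasing returns. A rare subject is informative about the horizontal slope, which matters to the common subjects. Its outcome also contains the unknown level of the rare group, which acts as extra noise. The first arm to receive a rare subject learns part of that level. It then reads the next rare subject more cleanly, and outbids the other arm for all of them. This is a suppressor effect in the sense of Das and Kempe (2008). With two arms it does lasting damage, because the other arm can never observe the rare group.

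## 6 Discussion & Limitation

Cha and Lee derive ABC3 from the error $\epsilon^\Omega_{PEHE}$ relative to an oracle who observes both outcomes of every subject. Its expectation is $\frac{\sigma^2}{N}(R-2F([N]))$. Subtracting this common term can only increase a ratio that is at least one, so our lower bounds hold for that error too. Our upper bounds concern the PEHE itself.

The results are worst-case statements under a correctly specified model. The constants in the lower bounds are very small, and we report no experiments. We do not claim that starvation occurs on the usual benchmarks.

The $\sqrt T$ lower bound uses a large pool and a kernel whose diagonal is not constant. For the default RBF kernel, Theorems 4.1 and 5.1 place the worst-case ratio to $\mathrm{OPT}_T$ between the orders $T^{1/3}$ and $T^{1/2}$. We leave that exponent open.

## 7 Conclusion

An experiment made of optimal steps can be polynomially worse than one made of coin flips. For ABC3, the worst-case loss is of order $\sqrt T$ against the optimal design and $N^{1/3}$ against random sampling. A fixed biased coin removes both losses without changing the acquisition rule or the estimator.

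## A Proofs

For matrices, $\|\cdot\|$ is the Frobenius norm. Write $E_t=I_t^0\cup I_t^1$, $A_t^a=A_{I_t^a}$ and $r_t=\mathbb ER_t$. Let $\Gamma_t$ be the largest available gain at step $t$. Gains are nonnegative and the proposal is followed with probability at least $1/2$, so

$$r_t-r_{t+1}\ge\tfrac12\mathbb E\Gamma_t.\tag{2}$$

### A.1 Proof of Theorem 4.1

We compare the policy with a fractional design. Fix $w\in[0,1]^N$ with $\sum_iw_i\le T$. Let $L=[\phi_1,\dots,\phi_N]$, so that $C=LL^\top$. Define

$$A_w=\mathbf I+\sum_iw_i\phi_i\phi_i^\top,\quad F_w=\operatorname{tr}(CA_w^{-1}),\quad L_0=A_w^{-1}L,\quad\alpha_i=w_iL_0^\top\phi_i.$$

Expanding $L=A_wL_0$ and $F_w=\operatorname{tr}(L_0^\top A_wL_0)$ gives

$$L=L_0+\sum_i\phi_i\alpha_i^\top,\qquad F_w=\|L_0\|^2+\sum_iw_i\|L_0^\top\phi_i\|^2.$$

With $w_{\max}=\max_iw_i$, it follows that

$$\sum_i\|\alpha_i\|\le\sqrt{TF_w},\qquad\sum_i\|\alpha_i\|^2\le w_{\max}\big(F_w-\|L_0\|^2\big).\tag{3}$$

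We separate out the terms of $L$ that the remaining subjects cannot supply:

$$Z_t=L_0+\sum_{i\in E_t}\phi_i\alpha_i^\top,\qquad B_t^a=\|(A_t^a)^{-1/2}Z_t\|^2.$$

The upper bound rests on two lemmas.

**Lemma A.1.** *Let $1\le s\le T$. If $\mathbb EB_t^a\le\bar B$ for both arms and all $t<s$, then*

$$r_s\le2\bar B+32(1+\kappa)TF_w/s.$$

*Proof.* Fix $t<s$ and an arm $a$, and write $A=A_t^a$. For $i\notin E_t$, equation (1) gives

$$\|L^\top A^{-1}\phi_i\|^2\le(1+\kappa)\Gamma_t.\tag{4}$$

Using (3) and (4),

$$\begin{aligned}F(I_t^a)&=\operatorname{tr}(L^\top A^{-1}Z_t)+\sum_{i\notin E_t}\alpha_i^\top L^\top A^{-1}\phi_i\\&\le\tfrac12F(I_t^a)+\tfrac12B_t^a+\sqrt{(1+\kappa)TF_w\Gamma_t}.\end{aligned}$$

Rearrange, sum over the arms and take expectations. Put $Q=32(1+\kappa)TF_w$ and $y_t=r_t-2\bar B$. Jensen's inequality and (2) give $y_t\le\sqrt{Q(y_t-y_{t+1})}$.

If $y_s\le0$, we are done. Otherwise $y_0\ge\dots\ge y_s>0$, and $y_t-y_{t+1}\ge y_ty_{t+1}/Q$. So $1/y_{t+1}\ge1/y_t+1/Q$ for $t<s$, which gives $y_s\le Q/s$. ∎

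**Lemma A.2.** *For both arms and all $t\le T$:*

1. $B_t^a\le(1+\kappa t)F_w$.
2. *If $p>0$, then $\mathbb EB_t^a\le\max\{1,(1+\kappa)w_{\max}/p\}\,F_w$.*

*Proof.* For any $I$, the matrix $A_I^{-1/2}[\,\mathbf I,(\phi_i)_{i\in I}]$ has orthonormal rows. So for any matrix $W$ and vectors $\beta_i$,

$$\Big\|A_I^{-1/2}\Big(W+\sum_{i\in I}\phi_i\beta_i^\top\Big)\Big\|^2\le\|W\|^2+\sum_{i\in I}\|\beta_i\|^2.\tag{5}$$

For part 1, (3) and (5) give $\|A_{E_t}^{-1/2}Z_t\|^2\le F_w$. Now use $A_{E_t}\preceq(1+\kappa t)\mathbf I\preceq(1+\kappa t)A_t^a$.

For part 2, we use the weighting of Horvitz and Thompson (1952). Let $\pi_s\ge p$ be the probability that $a_s=a$, given the history and the proposal $(i_s,\hat a_s)$. Put

$$\xi_s=\frac{\mathbf 1\{a_s=a\}}{\pi_s},\qquad W_t=L_0+\sum_{s<t}(1-\xi_s)\phi_{i_s}\alpha_{i_s}^\top.$$

Then $Z_t=W_t+\sum_{s<t}\xi_s\phi_{i_s}\alpha_{i_s}^\top$, and the last sum involves only subjects in $I_t^a$. By (5),

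$$B_t^a\le\|W_t\|^2+\sum_{s<t}\xi_s^2\|\alpha_{i_s}\|^2.$$

Conditionally, $\xi_s$ has mean 1 and second moment at most $1/p$. Thus $W_t$ is a martingale, and its increments are orthogonal. Each subject is enrolled at most once, so

$$\mathbb EB_t^a\le\|L_0\|^2+\frac{\kappa+1}{p}\sum_i\|\alpha_i\|^2.$$

Now apply (3). ∎

**Upper bound.** Lemma A.1 with part 1 of Lemma A.2 gives

$$r_T\le r_s\le2(1+\kappa)F_w\,(s+16T/s),\qquad1\le s\le T.\tag{6}$$

With part 2, it gives

$$r_T\le2F_w\Big(\max\{1,(1+\kappa)w_{\max}/p\}+16(1+\kappa)\Big).\tag{7}$$

Let $w$ be the indicator of the $T$ subjects in an optimal design. Each arm of that design holds a subset of them, so $2F_w\le\mathrm{OPT}_T$. Taking $s=\lceil\sqrt T\rceil$ in (6) gives the factor $18(1+\kappa)\sqrt T$. Since $p\le1/2$, (7) gives the factor $9(1+\kappa)/p$.

**Lower bound.** Let $m$ be the largest even integer not exceeding $\min\{\sqrt T,1/p\}$. Then $m\ge2$, and $m$ is at least half of that minimum. Take $\sigma=1$, orthonormal vectors $u,v,z$, and

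$$b=\frac{3\kappa}4,\qquad\delta^2=\frac1{50m},\qquad\omega=\frac{\delta^2}{20},\qquad\epsilon^2=\frac\omega4.$$

The pool contains

- $m$ rare subjects of each type $\sqrt b\,u\pm\delta v$;
- $T$ common subjects of each type $\sqrt b\,(\epsilon(u+v)\pm z)$.

All squared norms are at most $\kappa$. In Steps 1 and 2 we replace $C$ by $C_0=vv^\top+\omega uu^\top$. Step 3 justifies this.

*Step 1: one arm takes every rare subject.* Suppose no proposal is overruled in the first $2m$ steps.

In an arm holding no common subject, a common subject has gain at most $2b\epsilon^2/(1+b)<\omega/2$. In an empty arm, a rare subject has gain

$$\frac{\delta^2+\omega b}{1+b+\delta^2}\in[\omega,\ 0.6\,\delta^2],$$

because $b\ge3/4$. So the first subject is rare. Say it goes to arm 1.

Now suppose arm 0 is empty and arm 1 holds $n$ subjects, all rare, with $1\le n<2m$. By symmetry, suppose type $+$ has been used $d\ge0$ fewer times than type $-$. Then type $+$, with feature $\phi$, is still available. In the basis $(u,v)$, the matrix of arm 1 satisfies

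$$A=\begin{pmatrix}1+nb&-d\sqrt b\,\delta\\-d\sqrt b\,\delta&1+n\delta^2\end{pmatrix},\qquad v^\top A^{-1}\phi=\frac{\delta\,(1+(n+d)b)}{\det A}.$$

We have $1+\phi^\top A^{-1}\phi=\det(A+\phi\phi^\top)/\det A$. Bound each determinant by the product of its diagonal entries, and use $(n+1)\delta^2\le0.04$. The gain of $\phi$ in arm 1 is then at least

$$\frac{\delta^2}{1.04^2}\cdot\frac{(1+(n+d)b)^2}{(1+nb)(1+(n+1)b)}.$$

If $d\ge1$, the second fraction is at least 1. If $d=0$, then $n\ge2$ and it is at least $2/3$. So the gain exceeds $0.61\,\delta^2$. This beats every action in arm 0 and every common subject.

By induction, arm 1 takes all the rare subjects. Afterwards arm 0 receives only features orthogonal to $v-u$. Hence $F(I_T^0)\ge v^\top(A_T^0)^{-1}v\ge1/2$.

Since $1-p\ge4^{-p}$ on $[0,1/2]$ and $pm\le1$, the assumed event has probability at least $1/16$. So $r_T\ge1/32$.

*Step 2: a good design exists.* Give each arm $m/2$ subjects of each rare type and $q=\lfloor T/8\rfloor$ of each common type. This uses $2m+4q\le T$ subjects, and any further subjects only lower the risk. Each arm has

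$$A\succeq mb\,uu^\top\qquad\text{and}\qquad A\succeq2qb\epsilon^2(u+v)(u+v)^\top.$$

Write $v=(u+v)-u$, and use $q\ge m^2/16$ and $\epsilon^2=1/(4000m)$. Then

$$\operatorname{tr}(C_0A^{-1})\le\frac3{mb}+\frac1{qb\epsilon^2}=O\Big(\frac1{\kappa m}\Big).$$

So $r_T/\mathrm{OPT}_T=\Omega(\kappa m)$.

*Step 3: realizing $C_0$.* Add $K$ subjects with feature $K^{-1/3}v$ and $K$ with feature $K^{-1/3}\sqrt\omega\,u$. As $K\to\infty$, we have $K^{-1/3}C\to C_0$, and the new features tend to zero. Rescaling $C$ changes neither the policy nor the ratio.

For fixed $T$, an arm has finitely many possible vectors of type counts. So all rescaled gains and risks converge uniformly to those above, with the new subjects acting as zero vectors. The comparisons in Step 1 are strict, so they persist for large $K$. The ratio therefore remains $\Omega(\kappa m)$. ∎

### A.2 Proof of Theorem 4.2

Put $\theta=T/N$ and take $w_i=\theta$ for all $i$, so that $A_w=\mathbf I+\theta C$. We need a third bound on $B_t^a$. It uses the fact that each subject taken by one arm was also offered to the other.

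**Lemma A.3.** *For both arms, all $t\le T$ and all integers $1\le m\le T$,*

$$\mathbb EB_t^a\le4F_w+2\kappa m+2\sqrt{2(1+\kappa)\theta F_w\,r_m}.$$

*Proof.* The matrix with rows $\alpha_i^\top$ is $\theta L^\top(\mathbf I+\theta LL^\top)^{-1}L$. It has operator norm at most 1, and so does any subset of its rows. Let $\ell_s=\phi_{i_s}^\top(A_s^a)^{-1}\phi_{i_s}$. Since $A_t^a\succeq A_s^a$ for $s<t$,

$$B_t^a\le2\|L_0\|^2+2\sum_{i\in E_t}\phi_i^\top(A_t^a)^{-1}\phi_i\le2F_w+2\sum_{s<T}\ell_s.$$

Let $h_i=\phi_i^\top A_w^{-1}\phi_i$, so that $\sum_ih_i=F_w$. Write $\phi=\phi_{i_s}$ and $A=A_s^a$. Subject $i_s$ was available to both arms at step $s$, so (4) applies to it. By Cauchy–Schwarz and $A^{-2}\preceq A^{-1}$,

$$\ell_s^2\le h_{i_s}\,\phi^\top A^{-1}(\mathbf I+\theta C)A^{-1}\phi\le h_{i_s}\big(\ell_s+\theta(1+\kappa)\Gamma_s\big).$$

Hence $\ell_s\le h_{i_s}+\sqrt{\theta(1+\kappa)h_{i_s}\Gamma_s}$. Use this for $s\ge m$, and $\ell_s\le\kappa$ for $s<m$. Cauchy–Schwarz then gives

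$$\sum_{s<T}\ell_s\le\kappa m+F_w+\Big(\theta(1+\kappa)F_w\sum_{m\le s<T}\Gamma_s\Big)^{1/2}.$$

By (2), the last sum has expectation at most $2r_m$. Jensen's inequality completes the proof. ∎

**Upper bound.** Under Naive, each arm has $\mathbb EA=\mathbf I+\frac\theta2C\preceq A_w$. The map $A\mapsto\operatorname{tr}(CA^{-1})$ is convex and decreasing, so $\mathrm{Naive}_T\ge2F_w$. By (7), $r_T=O(F_w(1+\theta/p))$. It remains to prove

$$r_T=O\big(F_w(1+\theta N^{1/3})\big).\tag{8}$$

If $\theta F_w<1/2$, every eigenvalue of $\theta C$ is below 1. Then $r_T\le2\operatorname{tr}C\le4F_w$.

Otherwise, take $m=\min\{T,\lceil N^{1/3}\rceil\}$. Bound $r_m$ by (6), and apply Lemmas A.3 and A.1. This gives

$$r_T=O\Big(F_w+m+F_w\sqrt{\theta m+\theta T/m}\Big).$$

The terms satisfy

$$m\le4\theta N^{1/3}F_w,\qquad\theta m\le2\theta N^{1/3},\qquad\theta T/m\le\max\{1,\theta^2N^{2/3}\}.$$

These imply (8).

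**Lower bound.** If the kernel matrix is the identity, all designs of size $T$ have the same risk. So the supremum is at least 1, which settles bounded $N$.

For large even $N$, use Theorem 5.1 with

$$m=\big\lfloor\min\{(\lambda^5N/4)^{1/3},\,1/p\}\big\rfloor.$$

With probability at least $(1-p)^{c_1m}\ge4^{-c_1}$, no proposal among the first $c_1m$ is overruled. On this event one arm receives no rare subject, and the proof of Theorem 5.1 gives $R_T\ge m$. So the ratio is $\Omega(mT/N)$.

For odd $N$, use the pool of size $N-1$ and add a subject with zero feature. It has zero gain and changes neither argument. ∎

### A.3 Proof of Theorem 5.1

Put

$$M=N/2-m,\qquad\rho=e^{-2},\qquad G=(\rho\epsilon\delta)^2=\frac{\rho^2\lambda^4}{m^2},\qquad n_*=\lceil3/\sqrt G\rceil.$$

Below, $o(1)$ refers to $\lambda\to0$, uniformly in $m$, $N$ and the states considered. We fix a sufficiently small $\lambda$ at the end. Since $M\ge m^3/\lambda^5$,

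$$\frac mM=o(G),\qquad\epsilon^2=o(\sqrt G),\qquad n_*\epsilon^2+2m\delta^2=o(1),\qquad M>2n_*.\tag{9}$$

**Features.** Write the common and rare features as

$$\phi_\pm=u\pm\epsilon v,\qquad\psi_\pm=u'\pm\delta v'.$$

By reflection symmetry, the *even* vectors $u,u'$ are orthogonal to the *odd* vectors $v,v'$. Direct calculation gives

$$\|u\|^2=e^{-\epsilon^2}\cosh\epsilon^2,\qquad\|v\|^2=e^{-\epsilon^2}\frac{\sinh\epsilon^2}{\epsilon^2},$$

$$u^\top u'=\rho e^{-(\epsilon^2+\delta^2)/2}\cosh\epsilon\delta,\qquad v^\top v'=\rho e^{-(\epsilon^2+\delta^2)/2}\frac{\sinh\epsilon\delta}{\epsilon\delta}.$$

The norms of $u',v'$ are given by the same formulas with $\delta$ in place of $\epsilon$. So all four norms are at most 1 and equal $1-o(1)$. Both inner products equal $\rho+o(1)$.

We work in the span of these four vectors, on which $C\succ0$. For an arm with matrix $A$, write $[f,f']=f^\top A^{-1}f'$. By (1), the gain of a feature $f$, divided by $2M$, is

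$$\hat g(f)=\frac{[u,f]^2+\epsilon^2[v,f]^2+\zeta}{1+[f,f]},\qquad0\le\zeta\le\frac mM=o(G).\tag{10}$$

**States.** Suppose an arm holds $n$ common and $n'$ rare subjects. Let $d$ and $d'$ be the respective imbalances, that is, the count of type $+$ minus the count of type $-$. Call the arm *early* if $n\le n_*$.

In even and odd blocks, $A=\begin{pmatrix}P&X\\X^\top&S\end{pmatrix}$, where

$$\begin{aligned}P&=\mathbf I+nuu^\top+n'u'u'^\top,\\X&=d\epsilon\,uv^\top+d'\delta\,u'v'^\top,\\S&=\mathbf I+n\epsilon^2vv^\top+n'\delta^2v'v'^\top.\end{aligned}$$

Let $H=S-X^\top P^{-1}X$. Since $A\succeq\mathbf I$, we have $\mathbf I\preceq H\preceq S$. By (9), $H=\mathbf I+o(1)$ in an early arm. For vectors with even and odd parts $f_e,f_o$, block inversion gives

$$[f,f']=f_e^\top P^{-1}f'_e+\tilde f^\top H^{-1}\tilde f',\qquad\tilde f=f_o-X^\top P^{-1}f_e.\tag{11}$$

Put $y=u^\top P^{-1}u$, $y'=u'^\top P^{-1}u'$ and $\chi=u^\top P^{-1}u'$. Then $\tilde v=v$, and

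$$\begin{aligned}\tilde u&=-d\epsilon y\,v-d'\delta\chi\,v',\qquad\tilde\phi_\pm=\tilde u\pm\epsilon v,\\\tilde\psi_\pm&=\delta\big((\pm1-d'y')v'-\lambda d\chi\,v\big).\end{aligned}\tag{12}$$

Let $\mu=\|u\|^2$, $\mu'=\|u'\|^2$, $\nu=u^\top u'$ and $D=\mu\mu'-\nu^2$. Inverting $P$ gives

$$(y,\ y',\ \chi)=\frac{(\mu+n'D,\ \ \mu'+nD,\ \ \nu)}{1+n\mu+n'\mu'+nn'D}.\tag{13}$$

For small $\lambda$ we have $0<\nu\le D\le\min\{\mu,\mu'\}$. Together with $P\succeq\mathbf I+nuu^\top$ and $P\succeq\mathbf I+n'u'u'^\top$, this gives

$$y\le\frac1{1+n},\qquad y'\le\frac1{1+n'},\qquad0\le\chi\le\frac1{(1+n)(1+n')}.\tag{14}$$

**Lemma A.4.** *For small enough $\lambda$, the following hold in an early arm.*

1. *Let $\psi$ be a rare type that the arm has used no more often than the other. Then $\hat g(\psi)>0.4G$. If $n'\ge1$, then $\hat g(\psi)>0.7G$.*
2. *If $n=n_*$, then $\hat g(\phi_\pm)<0.2G$.*
3. *If $n'=0$, $|d|\le1$, and a rare type $\psi$ has $\hat g(\psi)\ge\hat g(\phi_+)$, then $\hat g(\psi)<0.6G$.*

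*Proof.* For part 1, take $\psi=\psi_+$ and $d'\le0$ by symmetry. By (14), $|d|\chi\le1$ and $|d'|y'\le1$. So (11) and (12) give

$$[v,\psi]=\delta\big((1+|d'|y')\rho+o(1)\big),\qquad[\psi,\psi]=y'+o(1).$$

By (10),

$$\hat g(\psi)\ge(1-o(1))\,G\,\frac{(1+|d'|y')^2}{1+y'}.$$

The fraction is always at least $1/2$. It is at least 1 if $d'\ne0$. If $d'=0$ and $n'\ge1$, then $n'\ge2$ and $y'\le1/3$, so it is at least $3/4$.

For part 2, (12) and (14) give $\|\tilde u\|\le\epsilon+\delta/n_*\le2\epsilon$ and $\|\tilde\phi_\pm\|\le3\epsilon$. Hence

$$|[u,\phi_\pm]|\le\sqrt G/3+6\epsilon^2,\qquad\epsilon\,|[v,\phi_\pm]|\le3\epsilon^2.$$

By (9) and (10), $\hat g(\phi_\pm)\le(1/9+o(1))G$.

For part 3, (12) and (13) give

$$\|\tilde u\|\le\epsilon y,\qquad\chi=(\rho+o(1))y,\qquad y'\ge D/\mu=1-\rho^2+o(1).$$

By (11),

$$[u,\phi_+]=(1+o(1))y,\qquad[u,\psi]=(\rho+o(1))y,\qquad|[v,\psi]|=(\rho+o(1))\delta.$$

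Also $[\phi_+,\phi_+]\le1$ and $[\psi,\psi]\ge y'$. Therefore

$$\hat g(\phi_+)\ge(1-o(1))\frac{y^2}2,\qquad\hat g(\psi)\le(1+o(1))\frac{\rho^2y^2+G}{2-\rho^2}.$$

The hypothesis gives $y^2\le(2+o(1))\hat g(\psi)$. Substituting,

$$\hat g(\psi)\le\frac{(1+o(1))G}{2-3\rho^2}<0.6G.\qquad∎$$

We now follow the run of ABC3. While both arms are early, both common types remain available, by (9).

**Before the first rare subject.** By parts 1 and 2 of Lemma A.4, ABC3 never adds a common subject to an arm with $n=n_*$ during this phase. So both arms stay early, and a rare subject is chosen after at most $2n_*$ steps.

Each arm also keeps $|d|\le1$. Indeed, for $n'=0$ and fixed $n\ge1$, the risk $\operatorname{tr}(CA^{-1})$ is an even function of $d\in[-n,n]$, by symmetry. It is strictly convex, because $C\succ0$ and $A$ is a nonconstant affine function of $d$. So whenever ABC3 adds a common subject to an arm, it chooses a type minimizing the new $|d|$.

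**From the first rare subject on.** Say the first rare subject goes to arm 1. Its gain was the largest available, and it is below $0.6G$ by part 3. All four types were available at that step. So every type has gain below $0.6G$ in arm 0, for as long as arm 0 is unchanged.

Suppose that a rare subject remains, arm 1 is early, and arm 0 is still unchanged. A least-used rare type in arm 1 is then available. By part 1, its gain there exceeds $0.7G$. So the next subject goes to arm 1, and by part 2 that arm stays early.

By induction, arm 1 receives all the rare subjects. This takes at most $2n_*+2m$ steps in total. Once $\lambda$ is fixed, that is at most $c_1m$ for an absolute constant $c_1$.

**Risk of ABC3.** At every time, the features in arm 0 lie in the span of $u$ and $v$. The component of $\psi_\pm$ orthogonal to this span has squared length at least $D/\mu\ge1/2$. So each of the $2m$ rare subjects contributes at least $1/2$ to $F(I_T^0)$, and $R_T\ge m$.

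**Risk of Naive.** Consider a type with $K$ members. Suppose $J$ of them are enrolled, and $J_a$ of those are in arm $a$. The type contributes at most $K/(1+J_a)$ to $F(I^a)$.

Given $J$, the count $J_a$ is binomial with parameter $1/2$, and $J$ is hypergeometric. The identity $\frac1{j+1}\binom nj=\frac1{n+1}\binom{n+1}{j+1}$ gives

$$\mathbb E\Big[\frac1{1+J_a}\,\Big|\,J\Big]\le\frac2{1+J},\qquad\mathbb E\frac1{1+J}\le\frac{N+1}{(K+1)(T+1)}.$$

So each type contributes at most $2N/T$ to each arm in expectation. With four types and two arms, $\mathrm{Naive}_T\le16N/T$. ∎
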